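# Acyclic Intersections in Place of Convexity: Sharp Fixed-Point, Minimax and Quasiequilibrium Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much acyclicity is needed to replace convexity in existence theorems that assume continuity only along sections. Let $E$ and $K$ be nonempty compact convex subsets of locally convex Hausdorff spaces, and let $k$ be a positive integer. Consider the maps $T:K\to2^K$ with nonempty closed values and open lower sections for which every nonempty intersection of at most $k$ values is acyclic. We prove that all these maps have fixed points if and only if $k\ge\dim K$. Next, in Sion's minimax theorem on $E\times K$, replace the convexity of the level sets by the acyclicity of the nonempty intersections of at most $k$ level sets taken at nearby points. The resulting statement is true if and only if $k\ge\min\{\dim E,\dim K\}$. In particular, both the Fan–Browder theorem and Sion's theorem fail in the plane when convex sets are replaced by compact contractible sets. The positive part yields an existence theorem for set-valued vector quasiequilibrium problems with closed nonconvex constraint sets.

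**Keywords** Vector quasiequilibrium problems · Open lower sections · Acyclic sets · Fan–Browder theorem · Minimax theorems

## 1 Introduction

Let $E$ and $K$ be convex sets, let $Y$ be a topological vector space, and let $\alpha$ be a subset of $2^Y\times2^Y$. Given maps $A:E\times K\to2^K$, $B:E\times K\to2^E$ and $F,C:E\times K\times K\to2^Y$, Sach and Tuan (Ref. [1]) considered the following problem.

**Problem $(\mathrm P_\alpha)$:** Find $(z,x)\in E\times K$ with $z\in B(z,x)$, $x\in A(z,x)$ and

$$\big(F(z,x,\eta),C(z,x,\eta)\big)\in\alpha,\quad\forall\eta\in A(z,x).$$

They proved two existence theorems. The first assumes joint continuity properties of the data, and asks only that certain sets be acyclic. It belongs to the line of Eilenberg and Montgomery (Ref. [2]) and Debreu (Ref. [3]). The second assumes open lower sections, a continuity property for each fixed $\eta$, but it needs convexity. It belongs to the line of Fan, Browder and Sion (Refs. [4–6]). This raises the question of whether the two advantages can be combined: can acyclicity replace convexity when continuity holds only along sections?

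The earlier substitutes for convexity known to us involve an open graph, a one-dimensional variable, or intersections of arbitrarily many sets. McClendon (Ref. [7]) treats contractible values for maps with open graph. Ricceri (Ref. [8]) obtains minimax theorems for connected level sets when one variable ranges over an interval. Horvath (Refs. [9, 10]) allows open lower sections, and requires the intersection of the values over every open set to be empty or contractible. This condition is used for coincidence theorems in Ref. [11] and for quasiequilibrium problems in Ref. [12]. König's minimax theorem (Ref. [13]) requires connected intersections of arbitrarily many level sets.

In this paper we find exactly how many sets have to be intersected. Call a map *$k$-wise acyclic* if every nonempty intersection of at most $k$ of its values is acyclic. For compact convex sets in locally convex Hausdorff spaces and $k\ge1$, our main result (Theorem 4.3) says the following.

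(a) The Fan–Browder theorem holds for closed-valued $k$-wise acyclic maps on $K$ if and only if $k\ge\dim K$.

(b) Sion's theorem holds on $E\times K$ for functions whose level-set maps are locally $k$-wise acyclic if and only if $k\ge\min\{\dim E,\dim K\}$.

Section 3 proves the sufficiency and applies it to Problem $(\mathrm P_\alpha)$. When $k$ is at least the dimension of the range of the map, it is enough to combine Helly's topological theorem (Ref. [14]) with an argument of Horvath's type. When $k$ is only at least the dimension of the domain, larger intersections are not controlled, and we use a different argument. It covers, for instance, an infinite-dimensional strategy set played against a finite-dimensional one. Section 4 proves the necessity by explicit constructions in every dimension. It also shows that the closedness of the values cannot be omitted.

## 2 Preliminaries

The letters $E$, $K$ and $\Lambda$ denote nonempty compact convex subsets of locally convex Hausdorff spaces. The dimension of such a set is that of its affine hull, and may be $\infty$.

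We use reduced Čech cohomology $\tilde H^q$ with rational coefficients. A nonempty compact Hausdorff space is *acyclic* if all these groups vanish. This is equivalent to the definition by Čech homology in Ref. [1]. Compact contractible spaces are acyclic. The Mayer–Vietoris sequence for compact sets, the continuity of Čech cohomology and the Vietoris–Begle theorem can be found in Ref. [15].

A set-valued map is *acyclic* if it is upper semicontinuous (usc) and has nonempty compact acyclic values. By the Künneth formula, a finite product of acyclic maps is acyclic. We need the following result (Ref. [16]; see also [Ref. [1], Theorem 2.1]).

**Theorem 2.1** *Every acyclic map $S:K\to2^K$ has a fixed point.*

A map $T:\Lambda\to2^K$ has *open lower sections* if $\{p:x\in T(p)\}$ is open for each $x\in K$. It has the *local intersection property* if each point of $\Lambda$ has a neighborhood $O$ with $\bigcap_{p\in O}T(p)\neq\emptyset$. A map with nonempty values and open lower sections has this property.

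**Definition 2.1** A closed-valued map $T:\Lambda\to2^K$ is *$k$-wise acyclic* if

$$T(p_1)\cap\dots\cap T(p_j)$$

is empty or acyclic whenever $1\le j\le k$ and $p_1,\dots,p_j\in\Lambda$. For $k=\infty$, all finite $j$ are allowed. The map is *locally $k$-wise acyclic* if each point has a neighborhood on which it is $k$-wise acyclic.

A map with closed convex values is $\infty$-wise acyclic. For $k=1$, both the local and the global condition just say that the nonempty values are acyclic.

The next proposition is a form of Helly's theorem (Refs. [14, 17]).

**Proposition 2.1** *Let $n=\dim K$, and let $\mathcal F$ be a family of closed subsets of $K$ with a common point. If every finite intersection of at most $n$ members is acyclic, then the intersection of every nonempty subfamily is acyclic.*

*Proof* By continuity of Čech cohomology, it suffices to consider finite subfamilies. The cases $n=0$ and $n=\infty$ are then trivial. Otherwise let $j>n$, and assume inductively that all intersections of fewer than $j$ members are acyclic. Repeated use of the Mayer–Vietoris sequence gives

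$$\tilde H^q(F_1\cap\dots\cap F_j)\cong\tilde H^{q+j-1}(F_1\cup\dots\cup F_j),\quad q\ge0.$$

The group on the right vanishes, since a compact subset of $\mathbb R^n$ has no cohomology in degrees $\ge n$. □

## 3 Existence Results

We begin with two lemmas. The first uses the dimension of the range, and the second uses the dimension of the domain.

**Lemma 3.1** *Let $T:\Lambda\to2^K$ have closed values and the local intersection property. If $T$ is locally $(\dim K)$-wise acyclic, then there is an acyclic map $S:\Lambda\to2^K$ with $S(p)\subset T(p)$ for all $p$.*

*Proof* Cover $\Lambda$ by open sets $O_1,\dots,O_r$ such that, on each of them, $T$ is $(\dim K)$-wise acyclic and its values have a common point. Choose closed sets $\Lambda_i\subset O_i$ which still cover $\Lambda$, and put

$$O(p)=\bigcap_{i:\,p\in\Lambda_i}O_i,\qquad S(p)=\bigcap_{p'\in O(p)}T(p').$$

Then $S(p)\subset T(p)$, and $S(p)$ is acyclic by Proposition 2.1. If $p'$ is near $p$, every $\Lambda_i$ containing $p'$ also contains $p$. Hence $O(p')\supset O(p)$ and $S(p')\subset S(p)$. Thus $S$ is usc. □

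The second lemma does not produce a selection. Instead, it moves the argument of $T$ slightly, while keeping away from a prescribed closed set.

**Lemma 3.2** *Let $T:\mathbb R^m\to2^K$ have closed values and the local intersection property, and let it be locally $m$-wise acyclic. Let $R\subset\mathbb R^m\times K$ be a closed set disjoint from the graph of $T$, and let $\Delta\subset\mathbb R^m$ be an $m$-simplex. Then there are a continuous function $\psi:\Delta\to\mathbb R^m$ and an acyclic map $S:\Delta\to2^K$ such that*

$$|\psi(t)-t|\le1,\qquad\big(\{\psi(t)\}\times S(t)\big)\cap R=\emptyset,\qquad\forall t\in\Delta.\tag{1}$$

*Proof* For each $p\in\Delta$, choose an open ball $O(p)$ with center $p$ and radius $\delta(p)\le1$ such that:

(i) $T$ is $m$-wise acyclic on $O(p)$, and its values on $O(p)$ have a common point.

(ii) $O(p)\times T(p)$ does not meet $R$.

Condition (ii) can be met because $T(p)$ is compact and $R$ is closed.

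The concentric open balls of radii $\delta(p)/2$ cover $\Delta$. Take a triangulation of $\Delta$ so fine that the closed star of each vertex $v$ lies in one of these smaller balls, and denote the center of that ball by $p_v$. Let $\psi$ be affine on each simplex, with $\psi(v)=p_v$. If $t$ belongs to a simplex $\sigma$, then $|t-p_v|<1/2$ for every vertex $v$ of $\sigma$. This gives the first part of (1).

For a simplex $\sigma$, let $p_\sigma$ be one of the points $p_v$, $v$ a vertex of $\sigma$, at which $\delta$ is largest. The smaller balls about $p_v$ and $p_\sigma$ both contain $\sigma$, so $|p_v-p_\sigma|<\delta(p_\sigma)$. Hence all these points $p_v$ lie in $O(p_\sigma)$, and

$$\psi(\sigma)\subset O(p_\sigma).\tag{2}$$

By (i), the intersection $T_\sigma$ of the sets $T(p_v)$ over the vertices of $\sigma$ is nonempty. It is acyclic if $\dim\sigma<m$, since $\sigma$ then has at most $m$ vertices. Put $S_\sigma=T_\sigma$ if $\dim\sigma<m$, and let $S_\sigma$ consist of one point of $T_\sigma$ if $\dim\sigma=m$.

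Define $S(t)=S_\sigma$ for $t$ in the relative interior of $\sigma$. All values of $S$ are acyclic. If $\sigma$ is a face of $\tau$, then $S_\tau\subset S_\sigma$, so $S$ is usc. Finally, $S_\sigma\subset T(p_\sigma)$. Together with (2) and (ii), this gives the second part of (1). □

**Theorem 3.1** *Let $d=\min\{\dim K,\dim\Lambda\}$. Let $T:\Lambda\to2^K$ have closed values and the local intersection property, and let it be locally $d$-wise acyclic. Let $B:E\times K\to2^E$ be an acyclic map, and let $\pi:E\times K\to\Lambda$ be continuous. Then there exists $(z,x)\in E\times K$ with*

$$z\in B(z,x),\qquad x\in T(\pi(z,x)).$$

*Proof* If $d=\dim K$, take $S$ from Lemma 3.1 and apply Theorem 2.1 to $B\times(S\circ\pi)$.

Otherwise $d=\dim\Lambda<\infty$, and we may regard $\Lambda$ as a subset of $\mathbb R^d$. Extend $T$ to $\mathbb R^d$ by composing it with the nearest-point retraction onto $\Lambda$. The hypotheses on $T$ are preserved. If the conclusion is false, the compact set

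$$R=\{(\pi(z,x),x):z\in B(z,x)\}$$

is disjoint from the graph of $T$.

Let $\Delta$ be a $d$-simplex containing all points within distance $1$ of $\Lambda$, and take $\psi$ and $S$ from Lemma 3.2. The formula

$$(t,z,x)\mapsto\{t-\psi(t)+\pi(z,x)\}\times B(z,x)\times S(t)$$

defines an acyclic map of $\Delta\times E\times K$ into itself. By Theorem 2.1, it has a fixed point $(t,z,x)$. Then $\psi(t)=\pi(z,x)$ and $z\in B(z,x)$, so $(\psi(t),x)\in R$. Since $x\in S(t)$, this contradicts (1). □

Taking for $E$ a point, with $\Lambda=K$ and $\pi(z,x)=x$, we obtain a fixed-point theorem of Fan–Browder type.

**Corollary 3.1** *Let $T:K\to2^K$ have nonempty closed values and open lower sections. If $T$ is locally $(\dim K)$-wise acyclic, then it has a fixed point.*

For a function $f:E\times K\to\mathbb R$ and $c\in\mathbb R$, define the *level-set maps*

$$T_c(z)=\{x\in K:f(z,x)\le c\},\qquad U_c(x)=\{z\in E:f(z,x)\ge c\}.$$

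**Theorem 3.2** *Let $d=\min\{\dim E,\dim K\}$. Let $f(z,x)$ be upper semicontinuous in $z$ for each $x$, and lower semicontinuous in $x$ for each $z$. If all the level-set maps of $f$ are locally $d$-wise acyclic, then*

$$\max_{z\in E}\min_{x\in K}f(z,x)=\min_{x\in K}\max_{z\in E}f(z,x).\tag{3}$$

*Proof* All the extrema are attained, by semicontinuity and compactness. Suppose that (3) fails, and choose numbers $a<b$ strictly between its two sides.

For each $z$ there is $x$ with $f(z,x)<a$, and this inequality persists near $z$. Thus the closed-valued map $T_a$ has the local intersection property. The same holds for $U_b$.

By symmetry, we may assume that $d=\dim E$. Lemma 3.1 gives an acyclic map $S$ with $S(x)\subset U_b(x)$. Apply Theorem 3.1 with $\Lambda=E$, $\pi(z,x)=z$, $B(z,x)=S(x)$ and $T=T_a$. We get a point with $b\le f(z,x)\le a$, which is impossible. □

**Remark 3.1** Theorem 3.2 contains Sion's theorem for compact convex subsets of locally convex spaces. The case $d=1$ is covered by the known results on connected level sets (see Ref. [8]).

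We return to Problem $(\mathrm P_\alpha)$. Put

$$M=\{(z,x)\in E\times K:z\in B(z,x),\ x\in A(z,x)\},$$

$$L(z,x)=\{\eta\in K:(F(z,x,\eta),C(z,x,\eta))\notin\alpha\}.$$

The solutions are the points of $M$ at which $A\cap L$ is empty. In the next theorem, one may take $\Lambda=E\times K$ and let $\pi$ be the identity, which gives $d=\dim K$. If the data depend on $(z,x)$ only through $m$ continuous real parameters, one can have $d\le m$ even when $K$ is infinite-dimensional. The map $H$ is modeled on the one in [Ref. [1], Lemma 4.2].

**Theorem 3.3** *Let $B$ be an acyclic map and let $M$ be closed. Let $\pi:E\times K\to\Lambda$ be continuous, and put $d=\min\{\dim K,\dim\Lambda\}$. Assume that there are maps $A_0,L_0,N:\Lambda\to2^K$ such that:*

(i) *$A=A_0\circ\pi$, where $A_0$ has nonempty closed values and open lower sections.*

(ii) *$L\subset L_0\circ\pi$ and $L_0\subset N$, where $L_0$ has open lower sections and $N$ has closed values.*

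(iii) *$x\notin N(\pi(z,x))$ for all $(z,x)\in M$.*

(iv) *The following map is locally $d$-wise acyclic:*

$$H(p)=\begin{cases}A_0(p)\cap N(p),&\text{if }p\in\pi(M),\\A_0(p),&\text{if }p\in\Lambda\setminus\pi(M).\end{cases}$$

*Then Problem $(\mathrm P_\alpha)$ has a solution.*

*Proof* Suppose that there is no solution. For $p\in\pi(M)$, there is then a point in $A_0(p)\cap L_0(p)$, and it belongs to $H(p')$ for all $p'$ near $p$. For $p$ outside the compact set $\pi(M)$, any point of $A_0(p)$ belongs to $H(p')$ for all $p'$ near $p$. So $H$ has the local intersection property.

Theorem 3.1 gives $(z,x)$ with $z\in B(z,x)$ and $x\in H(\pi(z,x))\subset A(z,x)$. Hence $(z,x)\in M$, and therefore $x\in N(\pi(z,x))$. This contradicts (iii). □

**Corollary 3.2** *Let $B$ be an acyclic map, let $A$ have nonempty closed values and open lower sections, and let $M$ be closed. Let $\varphi:E\times K\times K\to\mathbb R$ be upper semicontinuous in $(z,x)$ and lower semicontinuous in $\eta$, with $\varphi(z,x,x)\ge0$ on $M$. Assume that, for each $\varepsilon>0$, the map equal to $\{\eta\in A(z,x):\varphi(z,x,\eta)\le-\varepsilon\}$ on $M$, and to $A(z,x)$ outside $M$, is locally $(\dim K)$-wise acyclic. Then there exists $(z,x)\in M$ with*

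$$\varphi(z,x,\eta)\ge0,\quad\forall\eta\in A(z,x).$$

*Proof* Let $M_\varepsilon$ be the set of $(z,x)\in M$ with $\varphi(z,x,\cdot)\ge-\varepsilon$ on $A(z,x)$. Apply Theorem 3.3 with $F=\{\varphi\}$, $C=[-\varepsilon,\infty)$, $\alpha$ the inclusion relation, $\pi$ the identity, $L_0=\{\eta:\varphi<-\varepsilon\}$ and $N=\{\eta:\varphi\le-\varepsilon\}$. It shows that $M_\varepsilon\ne\emptyset$.

The set $M_\varepsilon$ is closed because $A\cap L_0$ has open lower sections. These compact sets decrease as $\varepsilon\downarrow0$, so they have a common point. □

## 4 Sharpness Results

Throughout this section, $k$ is a positive integer. We first construct polyhedra in a $k$-sphere such that any $k$ of them have a contractible intersection, while $k+1$ of them need not.

Put $\ell=2k+3$, $Q=[0,\ell]^k$ and $\Omega=Q\times[0,1]$. We identify $Q$ with the face $Q\times\{0\}$ of $\Omega$. Then $\partial\Omega=Q\cup Z$, where

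$$Z=(\partial Q\times[0,1])\cup(Q\times\{1\})$$

is contractible. Put also

$$G_i=[2i,2i+1]\quad(1\le i\le k),\qquad G=G_1\times\dots\times G_k\subset Q,$$

$$J_i=(2i+1,2i+2)\quad(0\le i\le k),\qquad J^*=J_0\cup\dots\cup J_k.$$

For $y\in Q$, let $\mu_i(y)=\max\{y_1,\dots,y_i\}$. For an open set $J\subset J^*$, define

$$\Sigma(J)=Z\cup\{y\in Q:\mu_i(y)\notin J,\ i=1,\dots,k\}.$$

Clearly,

$$\Sigma(J)\cap\Sigma(J')=\Sigma(J\cup J').\tag{4}$$

**Lemma 4.1** *If $J\subset J^*$ is a nonempty open set with at most $k$ components, then $\Sigma(J)$ is a compact contractible polyhedron. The set $\Sigma(J^*)$ is the disjoint union of $G$ and a compact contractible polyhedron $Z^*\supset Z$.*

*Proof* Suppose that $J$ has $r\ge1$ components, and let $D_0<\dots<D_r$ be the components of $[0,\ell]\setminus J$. The set of $y\in Q$ with all $\mu_i(y)\notin J$ is the disjoint union of the sets

$$P=\{y\in Q:\mu_i(y)\in D_{a_i},\ i=1,\dots,k\},\qquad 0\le a_1\le\dots\le a_k\le r.$$

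Each $P$ is a box $P_1\times\dots\times P_k$. Indeed, $P_i=D_{a_i}$ if $i=1$ or $a_i>a_{i-1}$, and $P_i=[0,\max D_{a_i}]$ if $a_i=a_{i-1}$.

We claim that some factor $P_i$ contains exactly one of the points $0$ and $\ell$, unless

$$0<a_1<\dots<a_k<r.\tag{5}$$

If some $a_i$ equals $r$, take the first such $i$. If none does and (5) fails, then $a_1=0$ or $a_i=a_{i-1}$ for some $i$, and we take the corresponding factor.

Moving the $i$th coordinate to this endpoint deforms $P\cap Z=P\cap\partial Q$ onto a face of $P$. So $P\cap Z$ is a contractible subpolyhedron of the box $P$, and hence a strong deformation retract of it. The boxes are pairwise disjoint. Therefore, the union of $Z$ and all the boxes that violate (5) deformation retracts onto $Z$.

If $r\le k$, no sequence satisfies (5). If $J=J^*$, exactly one does, and its box is $G$. □

We also need a family of intervals which become short near the integers. Let

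$$\Gamma=\{j+2^{-r},\ j+1-2^{-r}:j\in\mathbb Z,\ r=1,2,\dots\}.$$

For $s\in\mathbb R\setminus\mathbb Z$, let $I(s)$ be the open interval whose endpoints are the nearest points of $\Gamma\setminus\{s\}$ on either side of $s$. It contains $s$ and no integer. For $t\in\mathbb R$, put

$$c(t)=\{s\in\mathbb R\setminus\mathbb Z:t\in I(s)\}.$$

This set is empty if $t\in\mathbb Z$, equals $\{t\}$ if $t\in\Gamma$, and is the closure of $I(t)$ otherwise. In every case, $c(t)$ is a compact interval (possibly empty or a point) containing no integer.

**Theorem 4.1** *There is a map $T:\Omega\to2^\Omega$ with nonempty compact values and open lower sections which has no fixed point, although every nonempty intersection of at most $k$ of its values is a contractible polyhedron.*

*Proof* Write the points of $\Omega$ as $x=(x_1,\dots,x_k,u)$. The set

$$\Omega_1=\{x:u=1\ \text{ or }\ \operatorname{dist}(x_i,G_i)\ge1\text{ for some }i\}$$

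is closed, contains $Z$, and is disjoint from $G=G\times\{0\}$. On the relatively open set $\Omega_2=\Omega\setminus(G\cup\Omega_1)$, define $s(x)\in J^*$ as follows. If $x_i\notin G_i$ for some $i$, let $s(x)=x_i$ for the first such $i$. Otherwise $0<u<1$, and we let $s(x)=1+u$. Put

$$T(x)=\begin{cases}Z,&\text{if }x\in G,\\G,&\text{if }x\in\Omega_1,\\\Sigma(I(s(x))),&\text{if }x\in\Omega_2.\end{cases}$$

*Intersections.* Every value of the third kind contains the disjoint sets $Z$ and $G$. By (4), a nonempty intersection of at most $k$ values is therefore $Z$, $G$, or a set $\Sigma(J)$ where $J$ is a nonempty union of at most $k$ intervals. All these sets are contractible, by Lemma 4.1.

*Absence of fixed points.* Clearly there is none in $G\cup\Omega_1$. Let $x\in\Omega_2$. Then $x\notin Z$, so $x\in T(x)$ would force $u=0$. In this case, let $i$ be the first index with $x_i\notin G_i$. For $j<i$ we have $x_j\le2i-1<x_i$. Hence $\mu_i(x)=x_i=s(x)\in I(s(x))$, so $x\notin T(x)$.

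*Lower sections.* Let $y\in T(x^0)$. If $x^0\in G$, then $y\in T(x)$ for all $x\notin\Omega_1$. If $x^0\in\Omega_1$, then $y\in T(x)$ for all $x\notin G$. If $x^0\in\Omega_2$ and $y\in Z$, then $y\in T(x)$ throughout $\Omega_2$.

It remains to treat $x^0\in\Omega_2$ and $y\in Q\setminus Z$. For $x\in\Omega_2$, we have $y\notin T(x)$ exactly when $s(x)$ belongs to the compact set

$$c_y=\bigcup_{i=1}^kc(\mu_i(y))\subset\mathbb R\setminus\mathbb Z.$$

We must show that $s^{-1}(c_y)$ is closed in $\Omega_2$. Let $x^\nu\to x\in\Omega_2$ with $s(x^\nu)\in c_y$. Passing to a subsequence, we may assume that the same coordinate defines $s(x^\nu)$ for every $\nu$.

If this coordinate is $u$, then $x_j\in G_j$ for all $j$, and $s(x)=\lim s(x^\nu)\in c_y$. If it is $x_i$, then $x_j\in G_j$ for $j<i$, and $x_i\in c_y$. The number $x_i$ is not an integer and is a limit of points outside $G_i$. Hence $x_i\notin G_i$, and $s(x)=x_i\in c_y$. □

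A counterexample to (3) requires more, because the complementary sections must be acyclic as well.

**Theorem 4.2** *There is a function $f:[0,1]^{k+1}\times[0,1]^{k+1}\to\{0,1\}$ such that all the sets*

$$T(z)=\{y:f(z,y)=0\},\qquad U(y)=\{z:f(z,y)=1\}$$

*are nonempty, compact and contractible, the map $T$ is locally $k$-wise acyclic, and the map $U$ is locally $\infty$-wise acyclic. In particular, $f$ is upper semicontinuous in $z$ and lower semicontinuous in $y$, and*

$$\max_z\min_yf(z,y)=0<1=\min_y\max_zf(z,y).$$

*Proof* Let $\mathbb D=\mathbb R^k\cup S^{k-1}$ be the closed ball obtained by adding to $\mathbb R^k$ its sphere of directions. We construct $f$ on $X\times\Omega$, where $X=\mathbb D\times[0,1]$. Both $X$ and $\Omega$ are homeomorphic to $[0,1]^{k+1}$. Put $X_0=\mathbb D\times\{0\}$ and $X_1=\mathbb D\times\{1\}$.

*Step 1. Construction.* Let $\lambda_i(v)=v_i$ for $1\le i\le k$, let $\lambda_0(v)=-(v_1+\dots+v_k)$, and put

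$$V_i=\{\theta\in S^{k-1}:\lambda_i(\theta)\ge0\},\qquad J(\theta)=\bigcup_{i:\,\theta\in V_i}J_i.$$

At each $\theta\in S^{k-1}$, some $\lambda_i$ is positive and some is negative. So $J(\theta)$ is nonempty and has at most $k$ components.

For every $q\in\mathbb Z^k$, choose an index $i(q)$ which maximizes $\lambda_i(q)$. Choose pairwise disjoint open intervals $W_q\subset J_{i(q)}$ and affine bijections $h_q:(0,1)\to W_q$. For $z=(v,u)\in\mathbb R^k\times(0,1)$, let $q$ be the lattice point with $v\in q+[0,1)^k$, and put

$$s(z)=\max\{v_1-q_1,\dots,v_k-q_k,u\}\in(0,1).$$

Now define

$$T(z)=\begin{cases}G,&\text{if }z\in X_0,\\Z^*,&\text{if }z\in X_1,\\\Sigma(J(\theta)),&\text{if }z=(\theta,u)\in S^{k-1}\times(0,1),\\\Sigma\big(h_q(I(s(z)))\big),&\text{if }z\in(q+[0,1)^k)\times(0,1).\end{cases}$$

Let $f(z,y)=0$ if $y\in T(z)$, and $f(z,y)=1$ otherwise. By Lemma 4.1, each $T(z)$ is nonempty, compact and contractible.

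*Step 2. The map $T$ is locally $k$-wise acyclic.* Fix $z^0=(v^0,u^0)$. We use a neighborhood of $z^0$ which does not meet both $X_0$ and $X_1$. All values with $0<u<1$ contain $G$ and $Z^*$. Thus an intersection involving a point of $X_0$ or $X_1$ equals $G$ or $Z^*$, respectively. An intersection of at most $k$ values taken in $\mathbb R^k\times(0,1)$ is contractible, by (4) and Lemma 4.1. This settles the case $v^0\in\mathbb R^k$.

Let $v^0\in S^{k-1}$. In a sufficiently small neighborhood of $z^0$, every point $(\theta,u)$ with $\theta\in S^{k-1}$ satisfies

$$\bigcup_{i:\,\lambda_i(v^0)>0}J_i\subset J(\theta)\subset J(v^0).$$

Moreover, $q/|q|\to v^0$ when $v\in q+[0,1)^k$ tends to $v^0$. So we may assume that $\lambda_{i(q)}(v^0)>0$ for every $q$ occurring in this neighborhood. Then each interval $W_q$ that occurs lies in each set $J(\theta)$ that occurs.

A remaining intersection involves some point $(\theta,u)$. It therefore equals $\Sigma(J)$, where $J$ is a nonempty union of components of $J(v^0)$. It is contractible by Lemma 4.1.

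*Step 3. Description of $U$.* We have $U(y)=X$ for $y\notin\partial\Omega$, $U(y)=X_1$ for $y\in G$, and $U(y)=X_0$ for $y\in Z^*$.

Every other point $y$ lies in $Q\setminus Z$, and the set

$$\mathcal I(y)=\{i:\mu_j(y)\in J_i\text{ for some }j\}$$

is nonempty. For such $y$,

$$U(y)=X_0\cup X_1\cup(V\times[0,1])\cup\bigcup_qB_q(c_q).\tag{6}$$

Here $V=\bigcup_{i\in\mathcal I(y)}V_i$, the set $c_q$ is the union of the sets $c(h_q^{-1}(\mu_j(y)))$ over those $j$ with $\mu_j(y)\in W_q$, and

$$B_q(c_q)=\big\{(q,0)+w:w\in[0,1)^{k+1},\ \max_iw_i\in c_q\big\}.$$

Only finitely many $c_q$ are nonempty, and each is a finite union of compact intervals in $(0,1)$. Hence $U(y)$ is compact.

*Step 4. Nearby values of $U$ have nonempty contractible finite intersections.* Fix $y^0\in\Omega$, and choose a neighborhood $O$ of $y^0$ which does not meet both $G$ and $Z^*$. We can also arrange that some index $j^*$ lies outside $\mathcal I(y)$ for all $y\in O\cap Q$. Indeed, if $y^0\notin Q$, take $O$ disjoint from $Q$. If $y^0\in Q$, the $k$ numbers $\mu_j(y^0)$ miss one of the $k+1$ disjoint closures of the intervals $J_i$, and this persists near $y^0$.

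An intersection of finitely many values on $O$ is then $X$, $X_0$, $X_1$, or a set of the form (6). In the last case, the sets $c_q$ have the same finiteness properties as before, and $V$ is a finite intersection of nonempty unions of sets $V_i$ with $i\ne j^*$.

Any $k$ of the functionals $\lambda_i$ are linearly independent. So there is a unit vector $\theta^*$ with $\lambda_i(\theta^*)>0$ for all $i\ne j^*$. It belongs to $V$. The homotopy

$$(\theta,t)\mapsto\frac{(1-t)\theta+t\theta^*}{|(1-t)\theta+t\theta^*|}$$

is defined on each $V_i$ with $i\ne j^*$, and preserves it. Thus $V$ is a contractible spherical polyhedron. The set $X_0\cup X_1\cup(V\times[0,1])$ has the homotopy type of the suspension of $V$, so it is contractible.

The rest of (6) consists of finitely many pairwise disjoint compact sets $B_q([a,b])$ with $0<a\le b<1$. They miss $X_1$ and $S^{k-1}\times[0,1]$. The map

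$$w\mapsto\Big(w\Big/\sum_iw_i,\ \max_iw_i\Big)$$

identifies $B_q([a,b])$ with the product of a $k$-simplex and $[a,b]$. The part lying in $X_0$ corresponds to the product of a facet and $[a,b]$, and so is a strong deformation retract. Hence the whole set (6) is contractible. In particular, $U(y^0)$ is contractible. □

We can now state the main result.

**Theorem 4.3** *Let $E$ and $K$ be nonempty compact convex subsets of locally convex Hausdorff spaces, and let $k$ be a positive integer.*

(a) *Every $k$-wise acyclic map $T:K\to2^K$ with nonempty closed values and open lower sections has a fixed point if and only if $k\ge\dim K$. The same holds for locally $k$-wise acyclic maps.*

(b) *Equality (3) holds for every function $f:E\times K\to\mathbb R$ which is upper semicontinuous in the first variable, is lower semicontinuous in the second, and has locally $k$-wise acyclic level-set maps, if and only if $k\ge\min\{\dim E,\dim K\}$.*

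*Proof* The sufficiency follows from Corollary 3.1 and Theorem 3.2.

Suppose that $\dim K\ge k+1$. By the Hahn–Banach theorem, some continuous linear map takes $K$ onto a compact convex subset of $\mathbb R^{k+1}$ with nonempty interior. Composing it with a homeomorphism, we obtain a continuous surjection $\rho_K$ of $K$ onto a $(k+1)$-cube, with compact convex fibers. By the Vietoris–Begle theorem, the inverse image of a compact acyclic set under $\rho_K$ is acyclic.

For (a), identify the cube with $\Omega$ and take $T$ from Theorem 4.1. The map $x\mapsto\rho_K^{-1}(T(\rho_K(x)))$ has nonempty closed values and open lower sections. It is $k$-wise acyclic and has no fixed point.

For (b), suppose also that $\dim E\ge k+1$, and take $f$ from Theorem 4.2. The function $f(\rho_E(z),\rho_K(x))$ satisfies all the hypotheses in (b) and violates (3). □

**Remark 4.1** For any positive integer $k<\dim K$, Corollary 3.2 becomes false if $\dim K$ is replaced by $k$. Take for $E$ a point, let $A\equiv K$, and let $T$ be the fixed-point-free map just constructed. Put $\varphi(z,x,\eta)=-1$ if $\eta\in T(x)$, and $\varphi(z,x,\eta)=0$ otherwise. With $k=1$ and $K$ a square, this also answers the question raised in the Introduction: in [Ref. [1], Theorem 4.1], the convex hull cannot be removed from condition (6) even if the sets involved are compact and contractible.

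The following example shows that Corollary 3.1 needs closed values.

**Example 4.1** Take $k=1$ in the proof of Theorem 4.2, so that $X$ is a closed disc. For $q\in\mathbb Z$ and $0<a<1$, the sets $B_q(\{a\})$ are pairwise disjoint arcs. They cover the interior of $X$, and each meets the boundary only at one of its endpoints. Together with the remaining boundary points, they form a partition of $X$ into compact sets.

Let $T(x)$ be the complement of the member of this partition containing $x$. Then $y\in T(x)$ if and only if $x\in T(y)$, so both the values and the lower sections of $T$ are open. Every finite intersection of values is a disc with finitely many disjoint slits and boundary points removed, and is therefore contractible. Yet $T$ has no fixed point.

**Remark 4.2** Two questions are not settled here. First, for $k\ge2$, Theorem 4.2 gives the intersection property only locally. We do not know whether the bound in Theorem 4.3(b) can be lowered, in dimensions at least three, when that property is imposed globally. Second, we do not know whether (3) holds for every separately *continuous* function whose nonempty level sets are acyclic.
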